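# On Exact Certificates for Variation Bounding Observability Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the observability operator of an $n$-dimensional discrete-time single-output system maps states with at most $k-1$ sign changes to outputs with at most $k-1$ sign changes. Grussler, Roth and Tong characterized the strict version of this property by the strict external positivity of $k(k(n-k)+1)$ compound systems. For the non-strict version, their test is only sufficient.

We show that $n+k-1$ of these systems decide the strict property, together with finitely many sign conditions on minors and partial fraction coefficients. For $n\ge k+4$, no smaller selection of these systems does so. For observable systems, we also characterize the non-strict property exactly. If the state matrix has at least $k$ nonzero eigenvalues, this takes polynomially many external positivity tests and sign conditions of the same kind. Otherwise, the spectrum and one $n\times n$ matrix decide it.

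## 1 Introduction

Consider a linear time-invariant system $(A,b,c)$,
$$x(t+1)=Ax(t)+bu(t),\qquad y(t)=cx(t),\tag{1}$$
with $A\in\mathbb R^{n\times n}$ and $b,c^{\mathsf T}\in\mathbb R^n$. It is *(strictly) externally positive* if its impulse response $g(t)=cA^{t-1}b$ is nonnegative (positive) for all $t\ge1$. This property concerns signals without sign changes. More generally, a linear map is *$(k-1)$-variation bounding* ($\mathrm{VB}_{k-1}$) if it preserves the property of having at most $k-1$ sign changes. In the strict version ($\mathrm{SVB}_{k-1}$), zeros of the output are counted in the least favorable way.

Order-preserving variants have been studied for Hankel and Toeplitz operators [7] and for the observability operator $\mathcal O:x_0\mapsto(cA^tx_0)_{t\ge0}$ [3]. Since $g=\mathcal Ob$, such properties of $\mathcal O$ bound the number of over- and undershoots of a step response.

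The closest work is that of Grussler, Roth and Tong [6]. By their Theorem 2, an observable pair $(A,c)$ has an $\mathrm{SVB}_{k-1}$ observability operator if and only if $k(k(n-k)+1)$ compound systems are strictly externally positive, up to a common sign. Their non-strict counterparts [6, Propositions 12 and 13] are only sufficient. More recently, Grussler and Damm [4] reduced the corresponding question for the Hankel operator to its first $k$ rows. That reduction uses the Hankel structure, which $\mathcal O$ lacks in general.

External positivity consists of infinitely many inequalities. Although useful certificates exist [5], deciding it is NP-hard [1]. We therefore ask how many such tests are needed, and whether a polynomial number of them can decide the non-strict property. Our answers are as follows.

1. For any pair $(A,c)$, the strict property is decided by $n+k-1$ of the tests in [6] and finitely many algebraic sign conditions (Theorem 1). For $k=n/2$, the number of tests drops from cubic to linear in $n$.
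2. For $n\ge k+4$, this number is minimal among selections of these systems. This holds even if all minors up to an arbitrary fixed horizon and all eventual signs are known (Theorem 2).
3. For every observable pair, the non-strict property has a necessary and sufficient certificate with polynomially many external positivity tests (Theorems 3 and 4).

As a by-product, strict $k$-sign consistency of an $N\times n$ matrix is decided by $O(Nn)$ minors of order $k$, uniformly in $k$ (Proposition 3).

We use several ideas from elsewhere. The compound systems are those of [6], which rest on Peña's criterion [11]. The cyclic symmetry and the role of cyclically consecutive minors come from Postnikov's theory of the positive Grassmannian [13]. Deformation arguments like the one behind Lemma 3 were used for flags by Lusztig and by Karp (see [10]). Our grouping of minors in the non-strict case is modelled on Karp's total nonnegativity test by Wronskian coefficients [10].

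Section 2 collects preliminaries and Section 3 states the results. A discussion, examples and conclusions follow in Sections 4–6. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Throughout, $1\le k\le n$. Let $(i:j):=\{i,\dots,j\}$, which is empty if $i>j$. The $k$-subsets $\gamma=\{\gamma_1<\dots<\gamma_k\}$ of $(1:n)$ form the set $\mathcal I_{n,k}$.

Matrices may have infinitely many rows, indexed from $1$. Submatrices are written $X_{\alpha,\beta}$, where a colon selects all indices. If $F$ has $k$ columns, then $[\alpha]:=\det F_{\alpha,:}$, with rows in increasing order. Inequalities for matrices and sequences hold entrywise.

Adding $j$ modulo $n$ to all elements of $\gamma\in\mathcal I_{n,k}$ gives $\gamma\oplus j$. The sets
$$\beta^j:=(1:k)\oplus j,\qquad j\in(0:n-1),$$
are the *cyclic* subsets of $(1:n)$. The *cyclic minors* of $F\in\mathbb R^{N\times k}$ are the $[\alpha]$ with $\alpha$ cyclic in $(1:N)$. We also put
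$$\alpha(r,t):=(1:k-r)\cup(k-r+t:k+t-1),\qquad r\in(1:k),\ t\ge1.$$
The cyclic subsets of $(1:N)$ are the consecutive sets $\alpha(k,t)$, $t\le N-k+1$, and the sets $\alpha(r,N-k+1)$, $r<k$.

### 2.2 Variation bounding maps

Let $S^-(u)$ be the number of sign changes of $u$ after its zeros are deleted. Let $S^+(u)$ be the largest number of sign changes obtainable by assigning signs to its zeros.

**Definition 1.** $X$ is $\mathrm{VB}_{k-1}$ if $S^-(Xu)\le k-1$ whenever $u\ne0$ and $S^-(u)\le k-1$. It is $\mathrm{SVB}_{k-1}$ if $S^+(Xu)\le k-1$ for these $u$.

### 2.3 Total positivity theory

The compound matrix $X_{[k]}$ lists the $k$-minors of $X$ in lexicographic order, and $(XY)_{[k]}=X_{[k]}Y_{[k]}$ by Cauchy–Binet. We call $X$ *$k$-sign consistent* ($\mathrm{SC}_k$) if $\varepsilon X_{[k]}\ge0$ for some $\varepsilon\in\{\pm1\}$, and *strictly* so ($\mathrm{SSC}_k$) if $\varepsilon X_{[k]}>0$. An infinite matrix is *eventually* $\mathrm{SSC}_k$ if it is $\mathrm{SSC}_k$ after finitely many rows are deleted.

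**Proposition 1** ([9, Chapter 5], [6, Propositions 4, 9 and Theorem 4]). *Let $X\in\mathbb R^{N\times n}$ with $N>n$.*

i. *$X$ is $\mathrm{SVB}_{k-1}$ if and only if it is $\mathrm{SSC}_k$.*

ii. *If $\operatorname{rank}X=n$, then $X$ is $\mathrm{VB}_{k-1}$ if and only if it is $\mathrm{SC}_k$.*

**Proposition 2** ([9, Theorem 2.3.1], [11, Theorem 2.2]). *Let $F\in\mathbb R^{N\times k}$ with $N\ge k$.*

i. *Suppose that for each $r\in(1:k)$, the minors formed from the first $r$ columns and $r$ consecutive rows have one strict sign, which may depend on $r$. Then $F$ is $\mathrm{SSC}_k$.*

ii. *$F$ is $\mathrm{SSC}_k$ if and only if all $[\alpha(r,t)]$ with $r\in(1:k)$ and $t\le N-k+1$ have one strict sign.*

Both propositions extend to $N=\infty$ by truncation.

We also need the three-term Plücker relation. For a set $K$ of $k-2$ row indices and $i_1<i_2<i_3<i_4$ outside $K$, with juxtaposition denoting union,
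$$[Ki_1i_3][Ki_2i_4]=[Ki_1i_2][Ki_3i_4]+[Ki_1i_4][Ki_2i_3].\tag{2}$$

Finally, define $\Pi\in\mathbb R^{n\times n}$ by $\Pi e_i=e_{i+1}$ for $i<n$ and $\Pi e_n=(-1)^{k-1}e_1$. With $e_\gamma:=e_{\gamma_1}\wedge\dots\wedge e_{\gamma_k}$, this choice of sign gives
$$\Pi_{[k]}e_\gamma=e_{\gamma\oplus1}.\tag{3}$$

### 2.4 Compound systems of the observability operator

We identify $\mathcal O$ with the matrix whose $t$-th row is $cA^{t-1}$, and write $\mathcal O^N$ for its first $N$ rows. For $r\in(1:k)$ and $\beta\in\mathcal I_{n,k}$, let
$$g_{r,\beta}(t):=\det\mathcal O_{\alpha(r,t),\beta},\qquad t\ge1.$$
Laplace expansion and Cauchy–Binet show that $g_{r,\beta}$ is the impulse response of the *compound system* $(A_{[r]},b_{r,\beta},(\mathcal O^r)_{[r]})$ with
$$b_{r,\beta}=A_{[r]}^{k-r}\sum_{\gamma\in\mathcal I_{n,r},\ \gamma\subset\beta}\operatorname{sgn}(\beta\setminus\gamma,\gamma)\,\det(\mathcal O_{(1:k-r),\beta\setminus\gamma})\,e_\gamma .$$
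Here $\operatorname{sgn}$ is the sign of the permutation that sorts the concatenated list. The test in [6, Theorem 2] uses all $r$ and the $k(n-k)+1$ column sets $\beta=\alpha(\bar r,\bar t)\subset(1:n)$. These include the cyclic sets.

**Definition 2.** Let $G(z)=\sum_{t\ge1}g(t)z^{-t}$ be rational. If $G$ has a positive real pole and $\rho$ is the largest one, the *dominant sign* $\operatorname{ds}(g)\in\{\pm1\}$ is the sign of $G(z)$ as $z\downarrow\rho$. Otherwise $\operatorname{ds}(g):=0$.

Thus $\operatorname{ds}(g)$ is the sign of a single partial fraction coefficient, and $\operatorname{ds}(-g)=-\operatorname{ds}(g)$.

**Lemma 1.** *If $g(t)\ge0$ for all large $t$, then $\operatorname{ds}(g)\ge0$. If $g(t)>0$ for all large $t$, then $\operatorname{ds}(g)=1$. The condition $\operatorname{ds}\ge0$ is preserved under positive linear combinations.*

## 3 Main Results

We begin with the strict property, then show that our number of tests cannot be lowered, and finally treat the non-strict property. External positivity will be required only for the index pairs in
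$$\mathcal T:=\{(k,j):j\in(0:n-1)\}\cup\{(r,0):r\in(1:k-1)\}.$$
This set has $n+k-1$ elements. Its complement in $(1:k)\times(0:n-1)$ is denoted by $\mathcal T^{\rm c}$.

### 3.1 The $\mathrm{SVB}_{k-1}$ case

Strict sign consistency can only be lost through a cyclic minor. For finite matrices this is known from [13]; we include a short proof.

**Lemma 2.** *Let $F$ be $\mathrm{SC}_k$ with $k$ columns. Suppose that $F$ is finite with nonzero cyclic minors, or infinite with nonzero consecutive $k$-minors. Then $F$ is $\mathrm{SSC}_k$.*

As a consequence, once one set of columns has been tested fully, a neighboring set needs only its cyclic minors checked.

**Lemma 3.** *Let $F,F'\in\mathbb R^{N\times k}$ have $k-1$ columns in common. If $F$ is $\mathrm{SSC}_k$ and the cyclic minors of $F'$ have one strict sign, then $F'$ is $\mathrm{SSC}_k$.*

**Proposition 3.** *Let $X\in\mathbb R^{N\times n}$ with $N\ge k$. Then $X$ is $\mathrm{SSC}_k$ if and only if $X_{(1:k),:}$ and $X_{:,(1:k)}$ are $\mathrm{SSC}_k$ and all $\det X_{\alpha,\beta}$ with cyclic $\alpha$ and $\beta$ have one strict sign.*

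For $k<\min\{N,n\}$, Propositions 2.ii and 3 together use $Nn+(k-1)(N+n-2k-2)$ minors. The criterion in [6, Corollary 1], taken from [11], uses $(k(N-k)+1)(k(n-k)+1)$.

For $\mathcal O$, the cyclic row sets that wrap around involve only initial and arbitrarily late rows. The next lemma will prevent their minors from oscillating. It is in the spirit of Hartman's disconjugacy theory [8]; see [14] for related continuous-time results.

**Lemma 4.** *Let $F$ have $k$ columns and be eventually $\mathrm{SSC}_k$. If $Q\in\mathbb R^{k\times r}$ has rank $r\ge1$, then $FQ$ is eventually $\mathrm{SSC}_r$.*

We arrive at our first main result, which does not require observability.

**Theorem 1.** *$\mathcal O$ is $\mathrm{SVB}_{k-1}$ if and only if there is an $\varepsilon\in\{\pm1\}$ such that*

i. *$\varepsilon(\mathcal O^k)_{[k]}>0$;*

ii. *$\varepsilon g_{r,\beta^j}>0$ for all $(r,j)\in\mathcal T$;*

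iii. *$\operatorname{ds}(\varepsilon g_{r,\beta^j})\ge0$ for all $(r,j)\in\mathcal T^{\rm c}$.*

Only Item ii consists of external positivity tests. Item i needs $k(n-k)+1$ determinants by Proposition 2.ii, and Item iii needs $(k-1)(n-1)$ signs. Example 1 shows that Item iii cannot be omitted.

### 3.2 The minimal number of tests

Several impulse responses can be interleaved into a single one of higher order. A lower bound must therefore specify the admissible systems. We admit all compound systems of Section 2.4, and grant more side information than Theorem 1 uses.

**Definition 3.** A set $\mathcal F\subset(1:k)\times\mathcal I_{n,k}$ is a *test set* if there is an $N\ge k$ such that $\mathcal O$ is $\mathrm{SVB}_{k-1}$ for every observable pair of dimension $n$ that satisfies

- $(\mathcal O^N)_{[k]}>0$,
- $g_{r,\beta}(t)>0$ for all $(r,\beta)$ and all sufficiently large $t$,
- $g_{r,\beta}>0$ for all $(r,\beta)\in\mathcal F$.

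By Theorem 1 and Lemma 1, $\{(r,\beta^j):(r,j)\in\mathcal T\}$ is a test set, with $N=k$.

**Theorem 2.** *Let $\mathcal F$ be a test set.*

i. *If $n\ge k+2$, then $(k,\beta^j)\in\mathcal F$ for every $j\in(0:n-1)$.*

ii. *If $n\ge k+4$, then for every $r<k$ there is a $\beta$ with $(r,\beta)\in\mathcal F$.*

*In particular, for $n\ge k+4$ the smallest test set has exactly $n+k-1$ elements.*

### 3.3 The $\mathrm{VB}_{k-1}$ case

Relaxing the inequalities in Theorem 1 or in [6, Theorem 2] does not give a valid test (Example 3). Instead, we apply Theorem 1 after the change of coordinates
$$T_\tau:=(I+\tau\Pi)^{n-k}$$
and expand in powers of $\tau$. For $\gamma\in\mathcal I_{n,k}$, let
$$\operatorname{lev}(\gamma):=\sum_{i=1}^k(\gamma_i-i),\qquad w_\gamma:=\det\left(\binom{n-k}{\gamma_i-j}\right)_{i,j=1}^k,$$
where binomial coefficients outside their usual range are zero.

**Lemma 5.** *All $w_\gamma$ are positive. For $\tau>0$, we have $(T_\tau)_{[k]}\ge0$ and*
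$$(T_\tau)_{[k]}e_{\beta^j}=\sum_{\gamma\in\mathcal I_{n,k}}w_\gamma\tau^{\operatorname{lev}(\gamma)}e_{\gamma\oplus j}.$$

For $d\in(0:k(n-k))$, define
$$h_{r,j,d}:=\sum_{\operatorname{lev}(\gamma)=d}w_\gamma\,g_{r,\gamma\oplus j}.$$
These are impulse responses with the same state matrix $A_{[r]}$ and output vector $(\mathcal O^r)_{[r]}$ as before. By Lemma 5, they are the coefficients of one $k\times k$ determinant:
$$\det(\mathcal OT_\tau)_{\alpha(r,t),\beta^j}=\sum_d\tau^dh_{r,j,d}(t).\tag{4}$$

Let $\nu$ be the number of nonzero eigenvalues of $A$, counted with algebraic multiplicity. The next two theorems together cover all observable pairs.

**Theorem 3.** *Let $(A,c)$ be observable and $\nu\ge k$. Then $\mathcal O$ is $\mathrm{VB}_{k-1}$ if and only if there is an $\varepsilon\in\{\pm1\}$ such that*

i. *$\varepsilon(\mathcal O^k)_{[k]}\ge0$;*

ii. *for each $(r,j)\in\mathcal T$, we have $\varepsilon h_{r,j,d}\ge0$ for all $d$, and $\varepsilon\sum_dh_{r,j,d}>0$;*

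iii. *for each $(r,j)\in\mathcal T^{\rm c}$, we have $\operatorname{ds}(\varepsilon h_{r,j,d})\ge0$ for all $d$.*

This amounts to at most $(n+k-1)(k(n-k)+2)$ external positivity tests. In the remaining case, none is needed.

**Theorem 4.** *Let $(A,c)$ be observable and $\nu\le k$. Then $\mathcal O$ is $\mathrm{VB}_{k-1}$ if and only if*

i. *the eigenvalues of $A$ are real and nonnegative, say $0\le\mu_1\le\dots\le\mu_n$;*

ii. *the matrix $B\in\mathbb R^{n\times n}$ with rows $B_{j,:}=c\prod_{i<j}(A-\mu_iI)$ is $\mathrm{SC}_k$.*

## 4 Discussion

**I. Applications.** If $\mathcal O$ passes one of our certificates and $S^-(b)\le k-1$, then the impulse response of (1) has at most $k-1$ sign changes. For $n=20$ and $k=10$, Theorem 1 needs 29 external positivity tests, compared with 1010 in [6]. Replacing $(A,c)$ by $(A^{\mathsf T},b^{\mathsf T})$ gives the same results for the transposed controllability operator.

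**II. The dominant signs.** Suppose the eigenvalues, ordered by modulus, satisfy $\lambda_1>\dots>\lambda_{k-1}>|\lambda_k|$. Let $v_i$ be the component of $c$ in the left eigenspace of $\lambda_i$. For $r<k$, the sequence $g_{r,\beta}(t)/(\lambda_1\cdots\lambda_r)^t$ converges to a positive multiple of the minor with rows $c,\dots,cA^{k-r-1},v_r,\dots,v_1$ and columns $\beta$. If this minor is nonzero, its sign is $\operatorname{ds}(g_{r,\beta})$.

**III. The case $k=n$.** Item ii of Theorem 4 is then automatic. Hence, for an observable pair, $\mathcal O$ is $\mathrm{VB}_{n-1}$ exactly when the spectrum of $A$ is nonnegative. By Lemma 2, it is $\mathrm{SVB}_{n-1}$ exactly when the spectrum is positive, in agreement with classical disconjugacy theory [8].

Repeated eigenvalues are allowed here. For instance, a Jordan block gives $cA^t=(1\ \ t)$, so that $\mathcal O$ is $\mathrm{SSC}_2$. The word "simple" must therefore be removed from [6, Corollary 2], a result that we do not use.

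## 5 Illustrative Examples

### 5.1 Example 1: $\mathrm{SVB}_1$ $\mathcal O$ and the dominant sign

For $k=2$ and $\eta>0$, let
$$A=\begin{pmatrix}1&\frac12&\frac{7-3\eta}4\\0&\frac12&\frac54\\0&0&\frac14\end{pmatrix},\qquad c=\begin{pmatrix}1&-1&-2-\eta\end{pmatrix}.$$
Row $t$ of $\mathcal O$ is $(1,\ s_t,\ s_t^2+3s_t-\eta)$ with $s_t=1-2^{2-t}$. Two rows with parameters $x<y$ have the minors
$$(y-x)\,(1,\ \ x+y+3,\ \ xy+\eta).$$
Since $s_ts_{t+1}\ge0$, Items i and ii of Theorem 1 hold for every $\eta>0$. Moreover, $g_{1,\{1,3\}}>0$ and $g_{1,\{2,3\}}(t)=(1+s_{t+1})(\eta-s_{t+1})$. Thus Item iii holds, and $\mathcal O$ is $\mathrm{SVB}_1$, exactly when $\eta\ge1$.

### 5.2 Example 2: $\mathrm{VB}_1$ $\mathcal O$ with infinitely many zero minors

Let $k=2$ and
$$A=\begin{pmatrix}-1&0&0\\3&2&1\\-3&0&1\end{pmatrix},\qquad c=\begin{pmatrix}4&1&-1\end{pmatrix}.$$
With $\sigma=(-1)^q$, we have $cA^q=(3+\sigma,\ 2^q,\ 2^q-2)$, so the pair is observable. Each level contains one set and all $w_\gamma=1$. The sequences $h_{r,j,d}$ are therefore the following.

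| $\beta$ | $g_{2,\beta}(q+1)$, $q\ge0$ | $g_{1,\beta}(q)$, $q\ge1$ |
|---|---|---|
| $\{1,2\}$ | $3\cdot2^q(1+\sigma)$ | $2^{q+2}-3-\sigma$ |
| $\{1,3\}$ | $3\cdot2^q(1+\sigma)-4\sigma$ | $2^{q+2}-5+\sigma$ |
| $\{2,3\}$ | $2^{q+1}$ | $2^{q+1}-2$ |

All entries are nonnegative and both column sums are positive, so $\mathcal O$ is $\mathrm{VB}_1$ by Theorem 3. The test in [6, Proposition 13] fails because $g_{2,\{1,2\}}$ vanishes at every second step. Certificates for 2-positivity [3] fail because $c$ has mixed signs.

### 5.3 Example 3: nonnegative responses without variation bounding

Let $n=k=3$ and $c=e_1^{\mathsf T}$. Let $A$ be the cyclic permutation for which the rows of $\mathcal O$ run periodically through $e_1^{\mathsf T},e_2^{\mathsf T},e_3^{\mathsf T}$. Then $\det\mathcal O^3=1$, and every $g_{r,\beta}$ takes values in $\{0,1\}$. Nevertheless, $\mathcal O(e_1-e_2)$ changes sign infinitely often. The strict inequality in Theorem 3.ii is therefore needed.

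## 6 Conclusion

Strict variation bounding of the observability operator is decided by $n+k-1$ compound systems and finitely many algebraic sign conditions. For $n\ge k+4$, no smaller selection of these systems suffices. For observable pairs, the non-strict property now also has a necessary and sufficient certificate.

Two limitations remain. The compound systems still have order $\binom nr$, as in [6], and we do not claim that the number of tests in Theorem 3 is minimal.

# Appendix

## A Proof to Lemma 1

Let $g$ be eventually nonnegative. If it is eventually zero, then $G$ has no positive pole. Otherwise, the largest pole modulus $\rho$ is positive, and $\rho$ is itself a pole by Pringsheim's theorem. The series shows that $G$ is bounded below on $(\rho,2\rho)$. Hence $G(z)\to+\infty$ as $z\downarrow\rho$.

For the last claim, there is nothing to show if no summand has a positive pole. Otherwise, let $\rho$ be the largest positive pole among the summands. As $z\downarrow\rho$, each summand stays bounded or tends to $+\infty$, and at least one tends to $+\infty$. ∎

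## B Proof to Lemma 2

After changing the sign of a column, assume $F_{[k]}\ge0$. Let $N\le\infty$ be the number of rows. We show that $[\alpha(r,t)]>0$ for $t\le N-k+1$, by descending induction on $r$ and, for fixed $r$, ascending induction on $t$.

The cases $r=k$, $t=1$ and $t=N-k+1$ hold by assumption. So let $r<k$ and $t+1<N-k+1$, and put $q=k-r+t$. Apply (2) with
$$K=(1:k-r-1)\cup(q+1:q+r-1)$$
and the indices $k-r<q<q+r<q+r+1$. Dropping a nonnegative term gives
$$[\alpha(r,t+1)]\,[K\cup\{q,q+r+1\}]\ \ge\ [\alpha(r,t)]\,[\alpha(r+1,t+2)]\ >\ 0.$$
Thus $[\alpha(r,t+1)]>0$, and Proposition 2.ii concludes the proof. ∎

## C Proof to Lemma 3

Permute the columns so that $F=(U\ f)$ and $F'=(U\ f')$. After changing the signs of $f$ and $f'$ if needed, $F_{[k]}>0$ and the cyclic minors of $F'$ are positive.

For $s\in[0,1]$, the matrix $F_s=(U\ \ (1-s)f+sf')$ satisfies
$$(F_s)_{[k]}=(1-s)F_{[k]}+sF'_{[k]}.$$
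Its cyclic minors are therefore positive. Suppose that some $k$-minor vanishes for some $s\in[0,1]$, and take the smallest such $s$. Then $(F_s)_{[k]}\ge0$ by continuity, so Lemma 2 gives $(F_s)_{[k]}>0$, a contradiction. Hence $F'_{[k]}>0$. ∎

## D Proof to Proposition 3

Only sufficiency needs proof. Let $\varepsilon$ be the common sign of the minors with cyclic $\alpha$ and $\beta$.

The matrices $X_{:,\beta^{j-1}}$ and $X_{:,\beta^j}$ have $k-1$ columns in common. By Lemma 3 and induction on $j$, each $X_{:,\beta^j}$ is $\mathrm{SSC}_k$ with sign $\varepsilon$. Equivalently, for every $\alpha\in\mathcal I_{N,k}$, the cyclic minors of $(X_{\alpha,:})^{\mathsf T}$ have the strict sign $\varepsilon$.

Every $\alpha$ is reached from $(1:k)$ by exchanging one index at a time. Applying Lemma 3 to the transposes along such a chain shows that $X_{\alpha,:}$ is $\mathrm{SSC}_k$, necessarily with sign $\varepsilon$. ∎

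## E Proof to Lemma 4

The case $r=k$ is clear. For $r<k$, the matrix $Q$ is a product of matrices of full column rank, each with one column fewer than it has rows. It therefore suffices to treat $r=k-1\ge1$. We may also assume $F_{[k]}>0$.

Choose a row vector $u\ne0$ with $uQ=0$. Multiplication by the invertible matrix $(Q\ \ u^{\mathsf T})$ shows that there is a constant $\kappa\ne0$ with
$$\det(YQ)=\kappa\det\begin{pmatrix}Y\\u\end{pmatrix}\quad\text{for all }Y\in\mathbb R^{(k-1)\times k}.\tag{5}$$
Regard $u$ as an extra row of $F$ with index $\infty$. The first $k$ rows of $F$ form a basis. After deleting a suitable one of them, we may thus assume $[(1:k-1)\cup\{\infty\}]\ne0$.

For $q\ge k$, define
$$\begin{aligned}d_l(q)&:=[(1:k-1-l)\cup(q:q+l-1)\cup\{\infty\}],&&l\in(0:k-1),\\ m_l(q)&:=[(1:k-l)\cup(q:q+l-1)]>0,&&l\in(1:k).\end{aligned}$$
For $l\in(1:k-1)$, apply (2) with $K=(1:k-1-l)\cup(q+1:q+l-1)$ and the indices $k-l<q<q+l<\infty$. This gives
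$$\frac{d_l(q)}{m_l(q)}-\frac{d_l(q+1)}{m_l(q+1)}=\frac{m_{l+1}(q)}{m_l(q)\,m_l(q+1)}\,d_{l-1}(q+1).$$
If $d_{l-1}$ eventually has one strict sign, then $d_l/m_l$ is eventually strictly monotone, so $d_l$ eventually has one strict sign as well. Since $d_0$ is a nonzero constant, this holds for all $l$.

By (5), the first $k-1$ rows of $FQ$ form an invertible matrix $Y_0$. The matrix $FQY_0^{-1}$ begins with $I_{k-1}$. Its minor in the rows $(q:q+l-1)$ and the last $l$ columns is therefore a fixed nonzero multiple of $d_l(q)$. By Proposition 2.i with the columns reversed, $FQY_0^{-1}$ is eventually $\mathrm{SSC}_{k-1}$. Hence so is $FQ$. ∎

## F Proof to Theorem 1

Necessity follows from Proposition 1.i and Lemma 1.

Conversely, assume Items i–iii. We show by induction on $j$ that $F_j:=\mathcal O_{:,\beta^j}$ is $\mathrm{SSC}_k$. For $j=0$, this follows from Item ii and Proposition 2.ii. Now let $F_{j-1}$ be $\mathrm{SSC}_k$.

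*Step 1: $F_j$ is eventually $\mathrm{SSC}_k$.* Reorder the columns of $F_j$ so that the first $k-1$ belong to $F_{j-1}$. By Lemma 4, for each $r<k$ the first $r$ columns are eventually $\mathrm{SSC}_r$. The consecutive $k$-minors have one strict sign, because $(k,j)\in\mathcal T$. Proposition 2.i, applied to a tail, gives the claim.

*Step 2: $\varepsilon g_{r,\beta^j}$ is eventually positive for each $r<k$.* The matrix $M:=\mathcal O_{(1:k),\beta^j}$ is invertible by Item i. Let $Q$ consist of the last $r$ columns of $M^{-1}$. Since $F_jM^{-1}$ begins with $I_k$,
$$g_{r,\beta^j}(t)=\det M\cdot\det(F_jQ)_{(k-r+t:k+t-1),:}.$$
By Step 1 and Lemma 4, this sequence eventually has one strict sign. If that sign were $-\varepsilon$, Lemma 1 would give $\operatorname{ds}(\varepsilon g_{r,\beta^j})=-1$, contrary to Item iii.

*Step 3: $F_j$ is $\mathrm{SSC}_k$.* The cyclic minors of the first $N$ rows of $F_j$ are $g_{k,\beta^j}(t)$ for $t\le N-k+1$ and $g_{r,\beta^j}(N-k+1)$ for $r<k$. For all large $N$, they have the strict sign $\varepsilon$. Lemma 3, applied to the first $N$ rows of $F_{j-1}$ and $F_j$, completes the induction.

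By Item i, all $F_j$ have the same sign $\varepsilon$. Proposition 3 now shows that every $\mathcal O^N$ with $N\ge k$ is $\mathrm{SSC}_k$. By Proposition 1.i, $\mathcal O$ is $\mathrm{SVB}_{k-1}$. ∎

## G Proof to Theorem 2

Our counterexamples come from sampling polynomial curves. We use standard facts on divided differences [2].

Let $p=(p_1,\dots,p_n)$ be a row of real polynomials of degree less than $n$, and fix an interval $[s_-,s_+]$. For $\beta\in\mathcal I_{n,k}$, put
$$D_\beta(x_1,\dots,x_k):=\frac{\det(p_{\beta_j}(x_i))_{i,j}}{V(x)},\qquad V(x):=\prod_{i<j}(x_j-x_i).$$
This equals the determinant of the divided differences $p_{\beta_j}[x_1,\dots,x_i]$. It is thus a polynomial in $x$ and in the coefficients of $p$. Let
$$D_{r,\beta}(s):=D_\beta(s_-,\dots,s_-,s,\dots,s),$$
with $r$ copies of $s$.

**Claim.** *$\mathcal F$ is not a test set if there is a $p$ such that*

(a) *$D_{r,\beta}(s_-)>0$ and $D_{r,\beta}(s_+)>0$ for all $(r,\beta)$;*

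(b) *$D_{r,\beta}>0$ on $[s_-,s_+]$ for all $(r,\beta)\in\mathcal F$;*

(c) *some $D_{r,\beta}$ takes a negative value in $[s_-,s_+]$.*

To prove this, note that the conditions are open in $p$. We may therefore assume that $p$ is a basis of the polynomials of degree less than $n$. For $\theta\in(0,1)$, define $(A,c)$ by
$$p(s)A=p\big(s_+-\theta(s_+-s)\big),\qquad c=p(s_-).$$
Then $cA^{t-1}=p(s_t)$ with $s_t=s_+-\theta^{t-1}(s_+-s_-)$. These points are distinct, so the pair is observable. They increase from $s_-$ towards $s_+$ in steps of at most $(1-\theta)(s_+-s_-)$. Hence $g_{r,\beta}(t)$ is a positive multiple of $D_{r,\beta}(s_t)+O(1-\theta)$, with an error that is uniform in $t$.

Fix any $N$ and take $\theta$ close to $1$. Then $s_1,\dots,s_N$ are close to $s_-$, so (a) gives the first two conditions of Definition 3, and (b) gives the third. By (c), some $g_{r,\beta}(t)$ is negative, so $\mathcal O$ is not $\mathrm{SVB}_{k-1}$. This proves the Claim.

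**Item i.** Take the interval $[-1,1]$, put $\psi(x)=\prod_{i=1}^k(x-i)$, and start from
$$p_j(s)=\sum_{i=0}^{k-2}j^is^i+\psi(j)s^{k-1},\qquad j\in(1:n).$$
Then $D_\gamma$ is the constant $V(\gamma)\,\psi[\gamma_1,\dots,\gamma_k]=V(\gamma)\operatorname{lev}(\gamma)$. It is positive unless $\gamma=\beta^0$.

Now add $\delta\phi$ to $p_k$, where $\delta>0$ and $\phi^{(k-1)}(s)=s^2-\eta$ with $\eta\in(0,1)$. The degree of $\phi$ is $k+1<n$. Since $\psi$ vanishes on $(1:k)$,
$$D_{\beta^0}(x)=\delta\,V(1,\dots,k-1)\,\phi[x_1,\dots,x_k].$$
By the Hermite–Genocchi formula, $(k-1)!\,\phi[x_1,\dots,x_k]+\eta$ is the mean of $(\sum_i\xi_ix_i)^2$ over $\xi$ in the standard simplex. This mean has a positive minimum on $\{x\in[-1,1]^k:x_1=-1\}$. For small $\eta$, we thus have $D_{r,\beta^0}>0$ on $[-1,1]$ for all $r<k$. In contrast, $D_{k,\beta^0}(s)$ is a positive multiple of $s^2-\eta$. For small $\delta$, all other $D_\gamma$ remain positive on $[-1,1]^k$.

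The Claim now shows that every test set contains $(k,\beta^0)$. By (3), replacing $p$ with $p\,\Pi^{-j}$ gives the same conclusion for $(k,\beta^j)$.

**Item ii.** Fix $r<k$. We first construct polynomials $f_1,\dots,f_k$ whose initial Wronskians are positive, except for the $r$-th. Let
$$\phi_1=s^2-1,\qquad\phi_2=s^3-3s,\qquad w:=\operatorname{Wr}(\phi_1,\phi_2)=s^4+3.$$
With $q_i=s^i/i!$, put
$$\phi_{i+3}=\phi_2\int_0^s\phi_1q_i-\phi_1\int_0^s\phi_2q_i,\qquad i\ge0.$$
The polynomial $\phi_{i+3}$ has degree $i+6$. Let $L$ be the monic second-order differential operator that annihilates $\phi_1$ and $\phi_2$. Differentiating twice gives $L\phi_{i+3}=wq_i$. Therefore,
$$\operatorname{Wr}(\phi_1,\dots,\phi_m)=w\operatorname{Wr}(wq_0,\dots,wq_{m-3})=w^{m-1},\qquad m\ge2.$$

Set $f_l=q_{l-1}$ for $l<r$. For $l\ge r$, let $f_l$ be an $(r-1)$-fold antiderivative of $\phi_{l-r+1}$. The degrees of $f_1,\dots,f_k$ increase strictly and are at most $k+3<n$. Moreover,
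$$W_l:=\operatorname{Wr}(f_1,\dots,f_l)=\begin{cases}1,&l<r,\\s^2-1,&l=r,\\(s^4+3)^{l-r},&l>r.\end{cases}$$

Take the interval $[-R,2]$ with $R>2$. Define $D$ and $D_l$ as above for the single $k$-tuple $f=(f_1,\dots,f_k)$. The function $D_k$ is a positive multiple of $W_k$, hence positive.

On $[-R,-2]$, all $W_l$ are positive. By Pólya's theorem [12], no nontrivial combination of the $f_l$ then has $k$ zeros there, counted with multiplicity. So $D$ has no zero in $[-R,-2]^k$. It is positive on the diagonal, and hence on this whole cube.

For $s\in[-2,2]$ and $l<k$, the value $D_l(s)$ has the sign of the determinant $E_l(s)$ with rows
$$f(-R),\dots,f^{(k-l-1)}(-R),\ f(s),\dots,f^{(l-1)}(s).$$
Laplace expansion gives
$$E_l(s)=\sum_{\gamma\in\mathcal I_{k,k-l}}\pm\operatorname{Wr}(f_\gamma)(-R)\,\operatorname{Wr}(f_{(1:k)\setminus\gamma})(s).$$
As the degrees of the $f_i$ are distinct, $\operatorname{Wr}(f_\gamma)$ has degree exactly $\sum_{i\in\gamma}\deg f_i-\binom{k-l}2$. This is maximal only for $\gamma=(l+1:k)$. Hence there are constants $\kappa_{l,R}$ such that $E_l/\kappa_{l,R}\to W_l$ uniformly on $[-2,2]$ as $R\to\infty$. Both $E_l(-2)$ and $W_l(-2)$ are positive, so $\kappa_{l,R}>0$ for large $R$.

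For large $R$, we conclude that $D_l>0$ on $[-R,2]$ for all $l\ne r$, while
$$D_r(-R)>0,\qquad D_r(0)<0,\qquad D_r(2)>0.$$
Finally, put $p_j=\sum_{i=1}^kj^{i-1}f_i$, so that $D_{l,\beta}=V(\beta)D_l$ for all $\beta$. By the Claim, every test set contains a pair $(r,\beta)$.

The pairs found in Items i and ii are distinct, so every test set has at least $n+k-1$ elements when $n\ge k+4$. Theorem 1 provides one of this size. ∎

## H Proof to Lemma 5

Column $\gamma$ of $(I+\tau\Pi)_{[k]}$ is $\bigwedge_i(e_{\gamma_i}+\tau\Pi e_{\gamma_i})$. Each term of its expansion advances some elements of $\gamma$ by one step modulo $n$. The term vanishes if two elements collide. Otherwise it is a power of $\tau$ times some $e_{\gamma'}$: when $n$ advances to $1$, the factor $(-1)^{k-1}$ cancels the sign of the reordering. Hence $(I+\tau\Pi)_{[k]}\ge0$, and so $(T_\tau)_{[k]}\ge0$.

For $j\le k$, the entry $(i,j)$ of $T_\tau$ is $\binom{n-k}{i-j}\tau^{i-j}$. This proves the formula for $\beta^0$. The formula for the other cyclic sets follows from (3), since $T_\tau$ commutes with $\Pi$.

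Finally, $w_\gamma$ is the entry $(\gamma,\beta^0)$ of $((I+\Pi)_{[k]})^{n-k}$. The $k$-sets
$$\{i+\min(m,\gamma_i-i):i\in(1:k)\},\qquad m=0,\dots,n-k,$$
lead from $\beta^0$ to $\gamma$ by steps of the above kind without collisions. Thus $w_\gamma>0$. ∎

## I Proof to Theorem 3

*Sufficiency.* Let $\tau\in(0,1)$. Since $\Pi$ is orthogonal, $T_\tau$ is invertible. The pair $(T_\tau^{-1}AT_\tau,cT_\tau)$ has the observability operator $\mathcal OT_\tau$. By (4) and Lemma 1, it satisfies Items ii and iii of Theorem 1.

Lemma 5 gives $\varepsilon(\mathcal O^kT_\tau)_{[k]}\ge0$. The entries of this vector at cyclic sets are positive, by (4) with $r=k$ and $t=1$. Lemma 2, applied to $(\mathcal O^kT_\tau)^{\mathsf T}$, then gives Item i of Theorem 1.

Hence $\varepsilon(\mathcal OT_\tau)_{[k]}>0$. Letting $\tau\to0$ yields $\varepsilon\mathcal O_{[k]}\ge0$, and $\mathcal O$ is $\mathrm{VB}_{k-1}$ by Proposition 1.ii.

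*Necessity.* By Proposition 1.ii, $\varepsilon\mathcal O_{[k]}\ge0$ for some $\varepsilon$. This gives Item i and $\varepsilon h_{r,j,d}\ge0$ for all indices, hence also Item iii. It remains to prove the strict inequalities.

We claim that any $k$ consecutive rows of $\mathcal O$ are linearly independent. Suppose $cA^tq(A)=0$ for a polynomial $q$ of degree less than $k$. By observability, the characteristic polynomial of $A$ divides $z^tq(z)$. So $q$ has at least $\nu\ge k$ roots, and $q=0$.

By (4), the matrix $F=(\mathcal OT_1)_{:,\beta^j}$ has $[\alpha(r,t)]=\sum_dh_{r,j,d}(t)$. It satisfies $\varepsilon F_{[k]}\ge0$. By Lemma 5, each consecutive $k$-minor of $F$ is a combination, with positive weights, of all $k$-minors in the corresponding rows of $\mathcal O$. It is therefore nonzero. Lemma 2 now gives $\varepsilon F_{[k]}>0$. ∎

## J Proof to Theorem 4

Put $m=n-\nu$, so that $m\ge n-k$.

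*Necessity of Item i.* Suppose that $\lambda\notin[0,\infty)$ is an eigenvalue. By observability, it has an eigenvector $v$ with $cv=1$. For $x=\operatorname{Re}v$, the output $cA^tx=\operatorname{Re}\lambda^t$ changes sign infinitely often.

Since $\dim\ker A^n=m$, some $x'\in x+\ker A^n$ has at least $m$ zero entries. Then $S^-(x')\le k-1$, while $cA^tx'=cA^tx$ for $t\ge n$. So $\mathcal O$ is not $\mathrm{VB}_{k-1}$.

From now on, assume Item i. Let $J$ be upper bidiagonal with diagonal $\mu_1,\dots,\mu_n$ and ones above it. By Cayley–Hamilton, $BA=JB$. Since $c=e_1^{\mathsf T}B$,
$$\mathcal O=HB,\qquad H_{t,:}:=e_1^{\mathsf T}J^{t-1}.$$
In particular, $B$ is invertible.

*Sufficiency.* We have
$$H_{(1:N+1),:}=\begin{pmatrix}1&0\\0&H_{(1:N),:}\end{pmatrix}\begin{pmatrix}e_1^{\mathsf T}\\J\end{pmatrix}.$$
The last factor is nonnegative and bidiagonal, so all its minors are nonnegative. By induction, the same holds for $H$ (cf. [3, Theorem 3.5]). If $B$ is $\mathrm{SC}_k$, then so is $\mathcal O$, and Proposition 1.ii applies.

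*Necessity of Item ii.* Let $\varepsilon\mathcal O_{[k]}\ge0$. We first show that
$$\varepsilon(B_{\alpha,:})_{[k]}\ge0\quad\text{for }\alpha=(t:t+r-1)\cup(n-l+1:n),\tag{6}$$
where $r\in(1:k)$, $l=k-r$ and $t\in(1:n-k+1)$. These are the row sets of Proposition 2.ii for the reversed order of rows.

Define
$$y_i(q):=(H_{(q:q+i-1),:})_{[i]},\qquad\text{so that}\qquad y_i(q+1)=y_i(q)J_{[i]}.$$
Since $\mu_1=\dots=\mu_m=0$, we have $H_{q,:}=e_q^{\mathsf T}$ for $q\le\min\{m+1,n\}$. As $J$ is bidiagonal with unit superdiagonal, it follows that
$$y_i(q)=e_{(q:q+i-1)}^{\mathsf T}\quad\text{if }q\le m+1\text{ and }q+i-1\le n.\tag{7}$$
This applies to the first block of $\alpha$, because $t\le n-k+1\le m+1$. If $l=0$, there is no second block, and if $l\ge\nu$, then (7) applies to it as well. In both cases $(B_{\alpha,:})_{[k]}=(\mathcal O_{\alpha,:})_{[k]}$, so (6) holds.

Now let $1\le l<\nu$ and $\omega=(n-l+1:n)$. We claim that
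$$y_l(q)/\|y_l(q)\|_2\to e_\omega^{\mathsf T}\qquad(q\to\infty).\tag{8}$$
For $q\ge m+1$, the vector $y_l(q)$ is supported on subsets of $(m+1:n)$. It evolves by the $l$-th compound $M$ of the lower right $\nu\times\nu$ block of $J$. The matrix $M$ is nonnegative and upper triangular, its diagonal is positive, and its largest diagonal entry is $M_{\omega\omega}$. Every $\gamma\ne\omega$ has a later set $\gamma'$ with $M_{\gamma\gamma'}>0$, obtained by increasing one element by one.

All eigenvalues of $M$ are positive, so $y_l(q)$ is a nonzero finite sum of terms $q^i\rho^qz$ with $\rho>0$ and constant vectors $z$. The normalized sequence therefore converges to a left eigenvector $y\ge0$ of $M$, with an eigenvalue $0<\rho\le M_{\omega\omega}$.

Suppose $y_\gamma>0$ for some $\gamma\ne\omega$, and take the last such $\gamma$. Then $\rho y_{\gamma'}\ge y_\gamma M_{\gamma\gamma'}>0$ forces $\gamma'=\omega$. This leads to the contradiction
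$$\rho y_\omega\ge y_\gamma M_{\gamma\omega}+y_\omega M_{\omega\omega}>\rho y_\omega .$$
Hence (8) holds.

For large $q$, the $k$-minors of $\mathcal O$ in the rows $(t:t+r-1)\cup(q:q+l-1)$ form the vector $(y_r(t)\wedge y_l(q))B_{[k]}$. After division by $\|y_l(q)\|_2$, it converges to $(B_{\alpha,:})_{[k]}$ by (7) and (8). This completes the proof of (6).

Finally, let $P_\sigma=(e^{-\sigma(i-j)^2})_{i,j=1}^n$ for $\sigma>0$. All minors of $P_\sigma$ are positive, and $P_\sigma\to I$ as $\sigma\to\infty$ [9]. Since $B$ is invertible, the vectors in (6) are nonzero. Thus $\varepsilon((BP_\sigma)_{\alpha,:})_{[k]}>0$ for all $\alpha$ in (6). Applying Proposition 2.ii, with the rows reversed, to each set of $k$ columns gives $\varepsilon(BP_\sigma)_{[k]}>0$. Letting $\sigma\to\infty$ shows that $B$ is $\mathrm{SC}_k$. ∎
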